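# Exact Solution of Generic Zero-Sum Games for Two Ergodic Markov Chains with a Long Information Lag

Claude

*Autonomous unpublished manuscript*

**Abstract**

A zero-sum game with average payoff is studied in which each player controls his own finite Markov chain, irreducible and aperiodic under every stationary policy. The opponent's states and actions, and the payoffs, become known after $\tau$ stages. Let $V^*$ be the value of the associated bilinear game in occupation measures. If its saddle point is unique, as it is for almost all payoffs, the game with lag is shown to have value *exactly* $V^*$ for all $\tau$ beyond a finite threshold, which is estimated. The optimal strategies are stationary policies corrected by a linear filter. Without uniqueness, the loss of a player who uses only his own history either vanishes for large $\tau$ or has exact order $\tau^\kappa\varrho^\tau$, and an algebraic criterion separates the two cases. For almost all payoffs and sufficiently long lags, an adaptive version guarantees $V^*$ almost surely without knowledge of transitions or payoffs, with error $O(n^{-1/2}\ln^4 n)$ after $n$ stages.

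**Keywords:** Stochastic game; controlled Markov chains; information lag; moving-average control; adaptive control.

## 1 Introduction

In many conflicts each side runs its own system, and the sides interact only through the payoff. Poznyak and Najim [14] described this situation by two finite controlled Markov chains. They sought an adaptive equilibrium among all strategies depending on the past of both chains, and reduced this task to a bilinear saddle-point problem. That problem solves the game in which the opponent is never observed [1], and learning its stationary equilibria remains an active subject [15], [7]. Once a player's past is disclosed, however, a stationary policy makes his future partly predictable, and the reduction fails (Remark 4).

Games with an information lag go back to Isaacs [10] and to Scarf and Shapley [16]. Exact solutions appear to be confined to special games, mostly with a lag of two moves [8]. The general methods lead to functional equations on spaces whose dimension grows exponentially with the lag [16], [13]. Levy [12] studied how long actions may stay hidden without changing what a player can guarantee in an undiscounted stochastic game. With hidden states, the value can be approximated under a Doeblin condition [6], but the exact problem is undecidable even for one blind player in an ergodic model [5]. For two chains, mixing shows only that the effect of $\tau$-stage-old information is exponentially small.

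The present paper shows that, for ergodic chains and payoffs disclosed with the same lag, this effect is generically zero.

- If the bilinear problem has a unique saddle point, one linear program gives the exact value for all sufficiently long finite lags. The threshold is polynomial in the dimensions, nearly linear in the mixing time, and logarithmic in a nondegeneracy margin (Theorem 7, Corollary 8).
- For arbitrary payoffs, the exact order of the loss is found for a player who uses only his own history (Theorem 10).
- For almost all payoffs and sufficiently long lags, the adaptive equilibrium sought in [14] is constructed (Theorem 11).

Short lags, including the one-step lag of [14], are not solved here. For them $V^*$ need not be the value.

The construction uses the fact that a player can change, at no cost, the probabilities of the actions over which he already randomizes. He uses this freedom to cancel every trace of the remote past that the opponent could exploit. The cancellation follows the idea of the moving-average controller of linear stochastic control [2]. The rank condition it needs comes from uniqueness of the *opponent's* optimum, in the spirit of the dimension relation for matrix games [3]. The adaptive version uses optimism, as in [4], [17].

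## 2 System Description

Player $k=1,2$ has $K_k$ states and finitely many actions in each state. He has $m_k$ state-action pairs $y=(i,l)$, and $m:=m_1+m_2$. At stage $n$ his pair is $y_n^k=(x_n^k,u_n^k)$, and $e_n^k\in R^{m_k}$ is the corresponding unit vector. The pair $(i,l)$ leads to state $j$ with probability $\pi_{ij}^{k,l}$.

Given the past and the current pairs, the payoff $\eta_n\in[-1,1]$ and the two next states are independent. The conditional mean of $\eta_n$ is $(e_n^1)^Tv\,e_n^2$, where $v$ is an $m_1\times m_2$ matrix. Player 1 maximizes, and player 2 minimizes, the long-run average
$$\Phi_n:=\frac1n\sum_{t=1}^n\eta_t .$$
Let $\mathsf F_n$ be generated by all pairs and payoffs up to stage $n$. The symbol $\|\cdot\|$ denotes the $\ell_1$ norm and the induced matrix norm. The standing assumption is:

**(A)** *Each chain is irreducible and aperiodic under every stationary policy.*

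By Wielandt's bound, the $K_k^2$-step transition matrix of every stationary policy is positive. Compactness therefore gives $p_0>0$ with the following property. If, for $K_k^2$ consecutive stages, the mixed actions of player $k$ dominate $d/4$ for one stationary policy $d$, then each state has probability at least $p_0$ at the end. In particular, all stationary state probabilities are at least $p_0$.

**Definition 1** *A strategy is **admissible with lag $\tau\ge1$** if its mixed action at stage $n$ depends only on $\mathsf F_{n-\tau}$, on the player's own earlier pairs, and on his current state. It is **autonomous** if it depends only on the last two.*

The information pattern of [14] corresponds to $\tau=1$.

**Definition 2** *A strategy of player 1 **guarantees** $V$ if $\liminf\Phi_n\ge V$ a.s. against every admissible strategy. For player 2 the requirement is $\limsup\Phi_n\le V$ a.s. If two admissible strategies, one for each player, guarantee the same $V$, they form an **equilibrium** and $V$ is the **value**.*

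Call $\{\xi_n\}$ a *$\tau$-noise* if it is uniformly bounded, $\xi_n$ is $\mathsf F_n$-measurable, and $E\{\xi_n\mid\mathsf F_{n-\tau}\}=0$ for $n>\tau$.

**Lemma 3** *Under admissible strategies:*

1. *the segments $(y_t^1)_{n-\tau<t\le n}$ and $(y_t^2)_{n-\tau<t\le n}$ are independent given $\mathsf F_{n-\tau}$;*
2. *every $\tau$-noise satisfies $\sum_{t\le n}\xi_t=O(\sqrt{n\ln n})$ a.s.*

**Proof:** During these stages each player uses only $\mathsf F_{n-\tau}$ and his own segment, so the conditional law is a product. Along each residue class modulo $\tau$, a $\tau$-noise is a bounded martingale difference sequence. The Azuma inequality and the Borel–Cantelli lemma give the second claim. ■

## 3 Problem Setting

Define
$$(\Theta_kc)(i):=\sum_lc(i,l),\qquad(\Pi_kc)(j):=\sum_{i,l}\pi_{ij}^{k,l}c(i,l).$$
The occupation measures of stationary policies form the polytope
$$\mathcal C_k:=\{c\ge0:\ \mathbf 1^Tc=1,\ \Theta_kc=\Pi_kc\}.$$
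The bilinear game of [14], [1] is
$$V^*:=\max_{c^1\in\mathcal C_1}\min_{c^2\in\mathcal C_2}(c^1)^Tv\,c^2. \tag{1}$$

The two players' problems are dual linear programs. By the Goldman–Tucker theorem [9], such programs have optimal solutions in which, for each nonnegative variable, exactly one of the variable and its dual slack is positive. Fix such a saddle point $(\bar c^1,\bar c^2)$, with Lagrange multipliers $\lambda^k$ and slacks $g^k\ge0$:
$$v^T\bar c^1=V^*\mathbf 1+(\Theta_2-\Pi_2)^T\lambda^2+g^2, \tag{2}$$
$$v\,\bar c^2=V^*\mathbf 1+(\Theta_1-\Pi_1)^T\lambda^1-g^1. \tag{3}$$
Thus $g^k(y)>0$ exactly when $\bar c^k(y)=0$. The set where $\bar c^k>0$ is called the *support* of player $k$.

**Remark 4** Let chain 1 be uncontrolled, with states $\pm1$ and $E\{x_{n+1}\mid x_n\}=\rho x_n$, where $0<\rho<1$. Let player 2 have one state, let all actions be $\pm1$, and put
$$\eta_n=\tfrac12(x_n+\alpha u_n^1)u_n^2,\qquad0\le\alpha<1.$$
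Then $V^*=0$, while the value with lag $\tau$ is $-\frac12\max(\rho^\tau-\alpha,0)$. Player 2 guarantees it by $u_n^2=-x_{n-\tau}$ or by a fair coin. Player 1 guarantees it by giving $u_n^1$ the mean $-\min(1,\rho^\tau/\alpha)\,x_{n-\tau}$. Both statements follow from Lemma 3.

So (1) need not give the value for $\tau=1$. Moreover, every stationary policy of player 1 loses at least $(1-\alpha)\rho^\tau/2$ against $u_n^2=-x_{n-\tau}$, at *every* finite lag. Yet for $\alpha>0$ the value equals $V^*$ as soon as $\tau\ge\ln\alpha/\ln\rho$.

Put
$$\Delta_\tau:=V^*-\sup\{V:\ \text{an autonomous strategy of player 1 guarantees }V\}.$$
The problem is: *determine when $\Delta_\tau$ vanishes at a finite lag, find its order when it does not, and construct recursive equilibrium strategies, also when $v$ and the transition probabilities are unknown.*

## 4 Control Strategy

Let $\bar d^k(i,l):=\bar c^k(i,l)/(\Theta_k\bar c^k)(i)$, and put
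$$(D_kp)(i,l):=p(i)\bar d^k(i,l),\qquad Q_k:=D_k\Pi_k,\qquad A_k:=Q_k-\bar c^k\mathbf 1^T.$$
Then $A_k\bar c^k=0$, the matrices $A_k$ and $Q_k$ agree on vectors with zero sum, and $A_k^s=Q_k^s-\bar c^k\mathbf 1^T\to0$. Choose

- an integer $t_*\ge2$ (a mixing time) with $\|A_k^{t_*}\|\le1/2$ for $k=1,2$;
- a margin $\gamma\in(0,1]$ not exceeding any positive entry of $\bar c^1$ or $g^2$.

Then $\|A_k^s\|\le4\cdot2^{-s/t_*}$. Set $L:=t_*\lceil\log_2(2/\gamma)\rceil$.

Let $\mathcal T_k$ be the space of vectors $a$ that vanish off the support and satisfy $\Theta_ka=0$. These are the changes of randomization within the support. Let the columns of $B_k$ form an orthonormal basis of $\mathcal T_k$, with each column concentrated on one state.

The strategy of player 1 depends on gain matrices $G_s$ with columns in $\mathcal T_1$. They decay geometrically and satisfy
$$G_s=0\quad(s<L),\qquad\sum_s\|G_s\|\le\frac{\gamma^2}{24L}. \tag{4}$$
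Put $e_0^k:=\bar c^k$ and $\varepsilon_n:=0$ for $n\le0$. Stage $n$ proceeds as follows.

**Step 1.** Compute the correction $a_n:=\sum_{s\ge L}G_s\varepsilon_{n-s}$.

**Step 2.** If $n\le L$, put $d_n:=\bar d^1$. Otherwise, compute the law $p_n$ of $x_n^1$ determined by $y_{n-L}^1$ and the policies $d_{n-L+1},\dots,d_{n-1}$, and put
$$d_n(i,l):=\bar d^1(i,l)+a_n(i,l)/p_n(i).$$

**Step 3.** Draw $u_n^1$ from $d_n(x_n^1,\cdot)$ and record
$$\varepsilon_n:=e_n^1-Q_1e_{n-1}^1-a_n.$$

**Step 4.** Pass to the next stage.

**Lemma 5** *This procedure is a well-defined autonomous strategy. Along every path, $\|\varepsilon_n\|\le3$, $p_n\ge\gamma/4$ and $d_n\ge(1-\frac1{2L})\bar d^1$. Moreover, $E\{\varepsilon_n\mid\mathsf F_{n-L}\}=0$ for $n>L$.*

**Proof:** Argue by induction. Condition (4) gives $\|a_n\|\le\gamma^2/(8L)$, so $\|\varepsilon_n\|\le3$. Since $\|A_1^L\|\le\gamma/2$, the policy $\bar d^1$ gives each state probability at least $\gamma/2$ after $L$ stages. Hence
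$$p_n\ge\left(1-\tfrac1{2L}\right)^L\gamma/2\ge\gamma/4.$$
On the support, $|a_n(i,l)|/p_n(i)\le\gamma/(2L)\le\bar d^1(i,l)/(2L)$. As $a_n\in\mathcal T_1$, the matrix $d_n$ is a policy with the stated bound.

All policies up to $d_n$ are $\mathsf F_{n-L}$-measurable, so $p_n$ is the conditional law of $x_n^1$ given $\mathsf F_{n-L}$. The conditional means of $e_n^1$ and $Q_1e_{n-1}^1$ are therefore $D_1p_n+a_n$ and $D_1p_n$. ■

The gains are designed by generating functions. Write $[f]_s$ for the coefficient of $z^s$ in $f$. The functions
$$\chi_k(z):=\frac{\det(I-zA_k)}{\det(I-A_k)},\qquad P_k(z):=\chi_k(z)(I-zA_k)^{-1}$$
are polynomials of degree at most $m_k$. Define
$$S(z):=z^{m_2}B_2^TP_2(1/z)^Tv^T,\qquad F(z):=S(z)(I-zA_1)^{-1},\qquad\Gamma(z):=S(z)P_1(z)B_1.$$
Both $S$ and $\Gamma$ are polynomial, and $\deg\Gamma\le m$. The gains will have the form
$$G(z):=\sum_sG_sz^s=\chi_1(z)B_1W(z),$$
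with a power series $W$ chosen in the next section. The closed-loop response $M(z)=\sum_sM_sz^s:=(I-zA_1)^{-1}(I+G(z))$ then satisfies
$$M=(I-zA_1)^{-1}+P_1B_1W,\qquad SM=F+\Gamma W. \tag{5}$$

For a bounded sequence $\mu=(\mu_s)_{s\ge0}$, identified with its power series, put
$$h_j(\mu):=B_2^T\sum_{s\ge0}(A_2^T)^sv^T\mu_{j+s}.$$
This measures the total effect of a change in player 2's randomization at time $j$, when the play of player 1 is perturbed by $\mu$. Comparing coefficients gives, for $j\ge0$,
$$[S\mu]_{j+m_2}=\sum_{i\ge0}[\chi_2]_i\,h_{j+i}(\mu),\qquad h_j(\mu)=\sum_{i\ge0}[1/\chi_2]_i\,[S\mu]_{j+m_2+i}. \tag{6}$$
The coefficients of $1/\chi_2$ are absolutely summable, because $A_2$ has spectral radius below one.

## 5 Convergence Analysis

Let $J$ be the orthogonal projection onto the vectors that have zero sum and vanish off the support of player 1. Then $J\varepsilon_n=\varepsilon_n$. For $\tau\ge L$ put
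$$\sigma:=\tau-L,\qquad H_j:=\sum_{s\ge0}(A_2^T)^sv^TM_{j+s},\qquad\ell:=\sum_{j>\sigma}\|B_2^TH_jJ\|.$$
Note that $B_2^TH_j=h_j(M)$.

**Lemma 6** *Suppose that (4) holds and*
$$\sum_{j>\sigma}\|H_j\|\le\gamma/3. \tag{7}$$
*Then, against every admissible strategy,*
$$\Phi_n\ge V^*-5\ell-O\left(\sqrt{\ln n/n}\right)\quad\text{a.s.}$$

**Proof:** Step 3 gives $e_t^1-\bar c^1=A_1(e_{t-1}^1-\bar c^1)+a_t+\varepsilon_t$, so $e_t^1-\bar c^1=\sum_{j\ge0}M_j\varepsilon_{t-j}$. Put $q_t:=\sum_{j\ge1}H_j\varepsilon_{t-j}$. Since $v^TM_j=H_j-A_2^TH_{j+1}$,
$$v^T(e_t^1-\bar c^1)=H_0\varepsilon_t+q_t-A_2^Tq_{t+1}. \tag{8}$$
For player 2 define
$$b_t:=e_t^2-D_2\Theta_2e_t^2,\qquad\nu_t:=\Theta_2e_t^2-\Pi_2e_{t-1}^2.$$
Then
$$e_t^2-A_2e_{t-1}^2=b_t+D_2\nu_t+\bar c^2. \tag{9}$$
Add (2) and (8), multiply by $(e_t^2)^T$, and sum by parts using (9). This yields the pathwise identity
$$\sum_{t\le n}(e_t^1)^Tv\,e_t^2=nV^*+\sum_{t\le n}(\xi_t+\zeta_t)+O(1), \tag{10}$$
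where
$$\xi_t:=(\lambda^2+D_2^Tq_t)^T\nu_t+(\bar c^2)^T\Big(\sum_{j\ge1}H_j\Big)\varepsilon_t+(e_t^2)^TH_0\varepsilon_t+\sum_{j=1}^{\sigma}b_t^TH_j\varepsilon_{t-j},$$
$$\zeta_t:=(g^2)^Te_t^2+\sum_{j>\sigma}b_t^TH_j\varepsilon_{t-j}.$$
The remainder is bounded in terms of $\|\lambda^2\|$ and $\sum_jj\|H_j\|$.

The sequence $\xi_t$ is a $\tau$-noise. Indeed, $q_t$ is $\mathsf F_{t-1}$-measurable and $E\{\nu_t\mid\mathsf F_{t-1}\}=0$. For $0\le j\le\sigma$, Lemma 5 gives $E\{\varepsilon_{t-j}\mid\mathsf F_{t-\tau}\}=0$. By Lemma 3, $\varepsilon_{t-j}$ is independent of $e_t^2$ and $b_t$ given $\mathsf F_{t-\tau}$.

If $y_t^2$ is off the support, the first term of $\zeta_t$ is at least $\gamma$, and (7) gives $\zeta_t\ge0$. If $y_t^2$ is in the support, then $b_t\in\mathcal T_2$, so $b_t=B_2B_2^Tb_t$. The entries of $B_2^Tb_t$ are at most $\sqrt2$ in modulus, hence $\zeta_t\ge-3\sqrt2\,\ell\ge-5\ell$.

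Finally, $\eta_t-(e_t^1)^Tv\,e_t^2$ is a $\tau$-noise, and Lemma 3 applies. ■

**Theorem 7** *Assume (A), and let player 2 have a unique optimal point in (1). Then $\Gamma(1)$ has full row rank. If it has any rows, decrease $\gamma$ so that it does not exceed the least singular value of $\Gamma(1)$. There is an absolute constant $C_0$ such that, for*
$$\tau\ge\tau_0:=C_0\,m^2\,t_*\ln(mt_*/\gamma),$$
*the gains can be chosen so that*
$$\Phi_n\ge V^*-O\left(\sqrt{\ln n/n}\right)\quad\text{a.s.}$$
*against every admissible strategy. The resulting strategy is autonomous. It uses a fixed number of real registers and a fixed number of operations per stage.*

**Proof:** *Rank.* The matrix $(I-A_k)^{-1}$ maps $\mathcal T_k$ onto
$$\mathcal N_k:=\{w:\ w=0\text{ off the support},\ \mathbf 1^Tw=0,\ \Theta_kw=\Pi_kw\},$$
with inverse $w\mapsto w-Q_kw$. This space is parallel to the face of $\mathcal C_k$ that has $\bar c^k$ in its relative interior. Also,
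$$\Gamma(1)=B_2^T(I-A_2^T)^{-1}v^T(I-A_1)^{-1}B_1.$$

If the rows were dependent, there would be a nonzero $w\in\mathcal N_2$ with $vw$ orthogonal to $\mathcal N_1$. By (2), $(\bar c^1)^Tvw=0$ as well. Thus $(c^1)^Tvw=0$ on the whole face of $\bar c^1$. By (3), each vertex $c^1$ outside that face has $(c^1)^Tv\bar c^2<V^*$. Therefore $\bar c^2+\delta w$ would be optimal for small $\delta$, contrary to uniqueness.

*Inversion on a circle.* If $\Gamma$ has no rows, take $W=0$ and $R=1+1/(8t_*)$, and pass to the last part of the proof. Otherwise let $Y$ be the right pseudoinverse of $\Gamma(1)$, whose spectral norm is at most $1/\gamma$. The polynomial $f(z):=\det(\Gamma(z)Y)$ has degree at most $m^2$, and $f(1)=1$. Choose
$$R\in\left[1+\frac1{8t_*},\,1+\frac1{4t_*}\right]$$
at distance at least $1/(32t_*m^2)$ from the moduli of all roots of $f$. This is possible because the excluded intervals have total length at most $1/(16t_*)$. The rational matrix
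$$W^\circ:=-Y(\Gamma Y)^{-1}F$$
has no pole on $|z|=R$ and satisfies $F+\Gamma W^\circ=0$.

Call a quantity *moderate* if it is at most $(mt_*/\gamma)^{Cm^2}$ with $C$ absolute. The estimates below need only that the entries of $v$ are at most 2 in modulus.

The eigenvalues of $A_k$ have modulus at most $2^{-1/t_*}$, so $|\det(I-A_k)|\ge(2t_*)^{-m}$. Hence the coefficients of $\chi_k$, $P_k$, $S$, $\Gamma$ and of the adjugate of $\Gamma Y$ are moderate. On $|z|=R$ the matrix $(I-zA_1)^{-1}$ is moderate, since $R\,2^{-1/t_*}\le e^{-0.4/t_*}$. On the same circle,
$$\frac1{|f(z)|}=\prod_{f(w)=0}\frac{|1-w|}{|z-w|}\le(1+96t_*m^2)^{m^2},$$
with roots counted by multiplicity. So $W^\circ$ is moderate there. By Cauchy's estimate, its Laurent coefficients on this circle are such that $R^s\|[W^\circ]_s\|$ is moderate.

*Truncation.* Put $s_0:=\sigma-m$ and
$$W(z):=\sum_{s\ge s_0}[W^\circ]_sz^s.$$
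The function $F$ is analytic in $|z|\le R$, so its Laurent and Taylor series coincide. By (5),
$$SM=-\Gamma\,(W^\circ-W).$$
The right-hand side has no term of degree $\sigma$ or more. Now (6) gives
$$B_2^TH_j=0\qquad(j\ge\sigma), \tag{11}$$
so $\ell=0$.

*Smallness.* The quantities $R^s\|G_s\|$, $R^s\|M_s\|$ and $R^j\|H_j\|$ are moderate, and $G_s=0$ for $s<s_0$. Since $\ln R\ge1/(9t_*)$, conditions (4) and (7) hold for $\tau\ge\tau_0$ when $C_0$ is large enough. Lemma 6 gives the guarantee.

Up to a polynomial, $W$ is the sum of the principal parts of $W^\circ$ at its poles outside the circle. Thus $G$ is a real rational matrix without poles in the closed unit disc, and Step 1 is a stable linear recursion of finite order. ■

In Remark 4 with $\alpha>0$ and $\rho$ near 1, $t_*$ has order $1/\ln(1/\rho)$ and $\gamma$ has order $\alpha$. So the factor $t_*\ln(1/\gamma)$ in $\tau_0$ cannot be improved.

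**Corollary 8** *Assume (A). If (1) has a unique saddle point, then the game with lag $\tau$ has value exactly $V^*$ whenever $\tau$ is at least the larger of the two players' thresholds $\tau_0$. The two filtered strategies form an equilibrium. For any fixed chains satisfying (A), the saddle point is unique for Lebesgue-almost every $v$.*

**Proof:** Apply Theorem 7 to each player. For the last claim, the value of (1) with payoff matrix $v+w\mathbf 1^T$ is a convex function of $w$, and every optimal $c^1$ is a subgradient. A convex function is differentiable almost everywhere, so $c^1$ is unique for almost every $w$. Fubini's theorem gives uniqueness for almost every $v$. The argument for $c^2$ is symmetric. ■

**Remark 9** Aperiodicity cannot be omitted from Theorem 7. Modify Remark 4 so that the state changes sign at each stage, unless player 1 pays $1/3$ to have the next state drawn by a fair coin. Let the remaining payoff be $(x_n+u_n^1/2)u_n^2/3$. Every stationary policy is irreducible, $V^*=0$, and the optimum of player 2 is unique.

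Let $u_n^2$ have mean $-(-1)^\tau x_{n-\tau}/\tau$. If $f_n$ is the expected number of payments in the preceding $\tau$ stages, then $E\{(-1)^\tau x_nx_{n-\tau}\}\ge1-f_n$. Averaging gives $\limsup E\{\Phi_n\}\le-1/(6\tau)$, whatever player 1 does.

Now drop uniqueness. By Hermite reduction [11], there is a square polynomial matrix $\Omega$ with polynomial inverse, split into row blocks $\Omega_1$ and $\Omega_0$, such that $\Omega_1\Gamma$ has full row rank over the rational functions and $\Omega_0\Gamma=0$. Define
$$\Psi(z):=\Omega_0(z)F(z)J.$$
This is the part of the response that no change of randomization within the support can affect.

**Theorem 10** *Assume (A), and let $v$ be arbitrary.*

1. *If $\Psi$ is a polynomial, or has no rows, then $\Delta_\tau=0$ for all large $\tau$, and the supremum defining it is attained.*
2. *Otherwise, let $1/\varrho>1$ be the least modulus of a pole of $\Psi$, and let $\kappa+1$ be the largest order of a pole of that modulus. There are $c,C>0$ such that, for all large $\tau$,*
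$$c\,\tau^\kappa\varrho^\tau\le\Delta_\tau\le C\,\tau^\kappa\varrho^\tau.$$

**Proof:** Constants in this proof depend on the game, but not on $\tau$ or on the strategies.

*Upper bound.* Take a rational solution $W^\circ$ of $\Omega_1\Gamma W^\circ=-\Omega_1F$. Expand it on a circle $|z|=R\in(1,2^{1/t_*})$ free of poles. Let $W$ consist of its terms of degree at least
$$\sigma-\deg(\Omega_1\Gamma)-\deg\Omega^{-1}.$$
If $\Omega_1$ has no rows, take $W=0$. As before, (4) and (7) hold for large $\tau$.

The series $\Omega_1SM$ has no term of degree $\sigma-\deg\Omega^{-1}$ or more, while $\Omega_0SMJ=\Psi$. Multiplying by $\Omega^{-1}$ and using (6) and Lemma 6 gives
$$\Delta_\tau\le5\ell\le Const\sum_{s\ge\tau-Const}\|[\Psi]_s\|. \tag{12}$$

*A reply of player 2.* Let an autonomous strategy guarantee $V^*-\Delta$. The law of its path does not depend on player 2. Put
$$w_t:=\sum_{s\ge0}(A_2^T)^sv^Te_{t+s}^1,\qquad\hat w_t:=E\{w_t\mid y_1^1,\dots,y_{t-\tau}^1\}.$$
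Let player 2 use the admissible policies
$$\bar d^2-\delta B_2\,\mathrm{sign}(B_2^T\hat w_t),$$
where the constant $\delta>0$ is so small that they dominate $\bar d^2/2$. Since $v^Te_t^1=w_t-A_2^Tw_{t+1}$, identity (9) gives
$$\sum_{t\le n}(e_t^1)^Tv\,e_t^2=\sum_{t\le n}(b_t+D_2\nu_t+\bar c^2)^Tw_t+O(1).$$

Condition on the entire path of player 1, and let $t>K_2^2$. Then $\nu_t$ has mean zero. Each state of player 2 has probability at least $p_0$, and that probability depends only on $y_1^1,\dots,y_{t-\tau}^1$. Each column of $B_2$ is concentrated on one state, so
$$E\{b_t^Tw_t\}\le-\delta p_0\,E\|B_2^T\hat w_t\|.$$
Also, $(\bar c^2)^Tw_t=(e_t^1)^Tv\bar c^2$, to which (3) applies. Its multiplier term telescopes in expectation. Fatou's lemma gives $\liminf E\{\Phi_n\}\ge V^*-\Delta$, and therefore
$$\limsup_n\frac1n\sum_{t\le n}E\left\{(g^1)^Te_t^1+\delta p_0\|B_2^T\hat w_t\|\right\}\le\Delta. \tag{13}$$
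In particular $\Delta_\tau\ge0$. Together with (12), this proves part 1.

*Lower bound.* Choose a subsequence of $n$ along which all the limits
$$p_i:=\lim\frac1n\sum_{t\le n}\Pr\{x_t^1=i\},\qquad\mu_s^i:=\frac1{p_i}\lim\frac1n\sum_{t\le n}E\{1_{\{x_t^1=i\}}e_{t+s}^1\}$$
exist. The limiting occupation measure lies in $\mathcal C_1$, so $p_i\ge p_0$. The vector $\Theta_1\mu_0^i$ is the unit vector of state $i$, and $\Theta_1\mu_{s+1}^i=\Pi_1\mu_s^i$.

By (13), each $\mu_s^i$ has mass at most $Const\cdot\Delta$ off the support. For $s\ge\tau$, the event $\{x_t^1=i\}$ belongs to the conditioning that defines $\hat w_{t+s}$. Hence (13) also gives
$$\|h_s(\mu^i)\|\le Const\cdot\Delta\qquad(s\ge\tau). \tag{14}$$

For two states $i,i'$ put $\mu:=\mu^i-\mu^{i'}$ and $\varphi:=D_1\Theta_1\mu_0$. The vectors $\mu_0-\varphi$ and $\mu_s-A_1\mu_{s-1}$ lie in the kernel of $\Theta_1$, and their entries off the support are $O(\Delta)$. They are thus within $Const\cdot\Delta$ of $\mathcal T_1$. As formal power series,
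$$\mu=(I-zA_1)^{-1}\left(\varphi+B_1\theta+\theta'\right),\qquad\|[\theta']_s\|\le Const\cdot\Delta.$$
Since $\Omega_0FB_1=\Omega_0\Gamma/\chi_1=0$ and $J\varphi=\varphi$,
$$\Psi\varphi=\Omega_0S\mu-\Omega_0F\theta'.$$
The coefficients of $\Omega_0F$ are absolutely summable. By (6) and (14), the coefficients of the right-hand side are $O(\Delta)$ from degree $\tau+Const$ onward. The vectors $\varphi$ depend only on $i,i'$, and together with $\mathcal T_1$ they span the range of $J$. As $\Psi$ vanishes on $\mathcal T_1$, letting $\Delta\downarrow\Delta_\tau$ gives
$$\sup_{s\ge\tau+Const}\|[\Psi]_s\|\le Const\cdot\Delta_\tau. \tag{15}$$

Partial fractions give
$$[\Psi]_s=s^\kappa\varrho^s\Big(\sum_{j=1}^qZ_j\omega_j^s+o(1)\Big),$$
with distinct $\omega_j$ of modulus one and nonzero matrices $Z_j$. The Vandermonde matrix of the $\omega_j$ is invertible. So among any $q$ consecutive values of $s$ there is one at which the sum has norm above a fixed positive constant. Part 2 follows from (12) and (15). ■

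## 6 Adaptive Strategy

Now the players know only $\tau$ and the state and action sets. Time is divided into blocks, block $r$ having $r$ stages. For $r\le\tau$, player 1 acts uniformly at random. In each later block he proceeds as follows, and the rule of player 2 is symmetric.

**Step 1.** From blocks $1,\dots,r-2$, whose data are already disclosed, compute the counts $\mathsf N_r(y,y')$ of joint pairs, the empirical mean payoffs, and the empirical transitions of both chains. Call a pair $y'$ of player 2 *active* if $\sum_y\mathsf N_r(y,y')\ge r\ln^4r$.

**Step 2.** Form a *model* with all pairs of player 1, the active pairs of player 2, and the empirical transitions. Its payoffs are the empirical means plus
$$\beta_r(y,y'):=\frac{\ln r}{\sqrt{\max(1,\mathsf N_r(y,y'))}}.$$

**Step 3.** Check that the model is well defined, has payoffs bounded by 2, satisfies (A), and has a unique saddle point. Check also that its threshold $\tau_0$, computed with the least $t_*$ and the largest $\gamma$, is at most $\tau$. If so, generate $d_n$ by the strategy of Theorem 7 for the model, started afresh. Otherwise take $d_n$ uniform.

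**Step 4.** At each stage of the block, play the mixture of $d_n$, with weight $1-1/r$, and the uniform policy, with weight $1/r$.

A *restriction* of (1) is obtained by deleting some, possibly none, of one player's pairs, while keeping an action in every state.

**Theorem 11** *Assume (A), and let every restriction of (1) have a unique saddle point. For fixed chains this holds for almost every $v$. There is a finite $\tau_1$, depending on the game, such that for $\tau\ge\tau_1$ the adaptive strategy of player 1 gives*
$$\Phi_n\ge V^*-O\left(n^{-1/2}\ln^4n\right)\quad\text{a.s.}$$
*against every admissible strategy. The symmetric bound holds for player 2. The two adaptive strategies therefore form an equilibrium.*

**Proof:** There are finitely many restrictions, so genericity follows from Corollary 8.

*Stability.* Consider a restriction. The rank statement of Theorem 7, applied to both players, shows that $\Gamma(1)$ is square and invertible. Take as unknowns $c^1$ on its support, the value, and $\lambda^2$ with one coordinate fixed at zero. The equations defining $\mathcal C_1$, with one redundant balance equation removed, and the equations (2) on the support of player 2 form a square system.

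This system is nonsingular. In a homogeneous solution, the $c^1$-part lies in $\mathcal N_1$ and vanishes because $\Gamma(1)$ is invertible. Multiplication by $\bar c^2$ then eliminates the value, and irreducibility eliminates $\lambda^2$. The same holds with the players exchanged.

Under small changes of payoffs and transitions, (A) persists, the solutions of these systems move continuously, and all strict inequalities remain strict. By complementary slackness, every saddle point solves the same systems and is therefore unique. Thus each restriction has a neighborhood on which $t_*$, $1/\gamma$ and the normalized multipliers are bounded. Choose $\tau_1>m^2$ above all thresholds $\tau_0$ on these neighborhoods.

*Estimation.* The centered observations at successive visits to a pair, or to a joint pair, are bounded martingale differences. Apply the Azuma inequality, a union bound over counts up to $r^2$, and the Borel–Cantelli lemma. Almost surely, for all large $r$, the payoff error at $(y,y')$ and the transition errors at $y$ and $y'$ are at most
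$$Const\cdot\beta_r(y,y')/\sqrt{\ln r}. \tag{16}$$

Let $t>\tau$ be a stage of block $r(t)$, other than its first $K_1^2$ stages. Condition on $\mathsf F_{t-\tau}$ and on player 2's segment up to $t$. By Lemmas 3 and 5 and the definition of $p_0$, each $y$ has probability at least $p_0/(m\,r(t))$. Along such stages in one residue class modulo $\tau$,
$$\exp\sum_t\left(\frac{p_0}{2m\,r(t)}1_{\{y_t^2=y'\}}-1_{\{y_t^1=y,\ y_t^2=y'\}}\right)$$
is a nonnegative supermartingale, hence a.s. bounded. It follows that, for some $c>0$ and all large $r$, one has $\mathsf N_r(y,y')\ge c\ln^4r$ for every $y$ and every active $y'$.

The limit points of player 2's empirical occupation measure lie a.s. in $\mathcal C_2$. So, for all large $r$, each of his states has an active pair. Consequently, for all large $r$, the model lies in one of the neighborhoods above and passes Step 3.

*Optimism.* Fix a stationary policy with matrix $D$. Let $c$ and $\hat c$ be its true and model occupation measures. Then
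$$(I-D\Pi)(\hat c-c)=D(\hat\Pi-\Pi)\hat c.$$
By (A) and compactness, $\|\hat c-c\|$ is at most a constant times the $\hat c$-average of the transition errors, uniformly over policies. Apply this to $\bar d^1$ and to any policy of player 2 in the model. By (16), the bonus $\beta_r$ outweighs all errors for large $r$. The value of the model is then at least $V^*$.

*Payoff in a block.* Identity (10) and the pathwise bounds of Lemma 5 are algebraic, so they hold for the model along the actual play. In applying them, replace each inactive $y_t^2$ by a fixed active pair with the same state. By (7) and (11), $\zeta_t\ge0$. This does not require $J\varepsilon_t=\varepsilon_t$, so it is unaffected by exploration.

It remains to account for the bias in $\xi_t$. Discard the first $\tau$ stages of each block at bounded cost, and put
$$\epsilon_t:=\frac1r+\beta_r(y_t^1,y_t^2)+1_{\{y_t^2\text{ inactive}\}}.$$
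The model payoff differs from the true mean payoff by $O(\epsilon_t)$. The model's $\nu_t$ differs from the true martingale difference by $O(\epsilon_{t-1})$.

Let $\delta_r(y)$ be player 1's transition error at $y$. Couple the true and model chains for $L$ stages and repeat the last computation of Lemma 5. This gives
$$\|E\{\varepsilon_t\mid\mathsf F_{t-L}\}\|\le Const\Big(\frac1r+\sum_{s=1}^LE\{\delta_r(y_{t-s}^1)\mid\mathsf F_{t-L}\}\Big).$$
Each conditional expectation on the right differs by a $\tau$-noise from $\delta_r(y_{t-s}^1)$, which is at most $\epsilon_{t-s}$ for large $r$.

The conditional mean on the left depends only on the model and on player 1's own path, and the model is $\mathsf F_{t-\tau}$-measurable. So, after $\nu_t$ and the explicit factors $\varepsilon_{t-j}$ are centered, $\xi_t$ is again a $\tau$-noise. To make its bound deterministic, set it to zero in blocks whose model lies outside the chosen neighborhoods.

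Summing over the $r(n)=O(\sqrt n)$ blocks gives, almost surely,
$$\sum_{t\le n}\eta_t\ge nV^*-Const\sum_{t\le n}\epsilon_t-O\left(\sqrt{n\ln n}\right).$$
The terms $1/r$ sum to at most $r(n)$. The counts in use trail the true counts by at most $2r(n)$. Hence the bonuses sum to $O((r(n)+\sqrt n)\ln n)$, and each pair is played while inactive at most $r(n)\ln^4r(n)+2r(n)$ times. Thus $\sum_{t\le n}\epsilon_t=O(\sqrt n\ln^4n)$. ■

This order concerns the realized payoff against an arbitrary admissible opponent, whereas the order in [14] concerns the iterates in self-play. The exponent $1/2$ cannot be increased, as the game with one pair per player and independent fair payoffs $\pm1$ shows.
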